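\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Exact Random Critical Values for Tests Post-Model-Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a critical value that depends on the data only through the least-squares estimator of the nuisance parameter can make a two-sided test post-model-selection exactly similar. For Gaussian linear regression with known variance and any number of regressors we show that it can. The post-model-selection estimator is thus the center of a bounded, non-randomized confidence interval with constant coverage probability. This interval can be chosen to coincide with the textbook interval when all estimated nuisance coefficients are large. We also show that exact similarity costs no more power than approximate similarity.
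\end{abstract}

\section{Introduction}

Consider a model $\{P_{\alpha ,\beta }\}$ and a statistic $T$ for testing $H_{0}:\alpha =\alpha _{0}$ whose null distribution varies with the nuisance parameter $\beta $. Given an estimator $\hat{\beta}$, one may compare $|T|$ with a random critical value $k(\hat{\beta})$. Leeb and P\"{o}tscher (2014) examine the usual choices of $k$, with a statistic computed after model selection as their main example. The worst-case quantile keeps the level $\delta $, and so does the Bonferroni construction of Loh (1985), Berger and Boos (1994), and Silvapulle (1996). Both are conservative. The plug-in quantile and the minimum of the two valid choices can violate the level, even asymptotically. This raises the question whether \emph{any} function $k$ is neither conservative nor liberal, i.e., satisfies
\begin{equation}
P_{\alpha _{0},\beta }\left( |T|>k(\hat{\beta})\right) =\delta \qquad \text{for every }\beta .  \label{exact}
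\end{equation}
We call such a critical value \emph{exact}. As in the example of Leeb and P\"{o}tscher (2014), $\hat{\beta}$ will be the unrestricted least-squares estimator. Then (\ref{exact}) says that an interval centered at the post-model-selection estimator, with a width determined by $\hat{\beta}$, has coverage probability identically equal to $1-\delta $.

Two variants of the question are easy. For a one-sided test the critical value can absorb the difference between the post-model-selection estimator and the unrestricted estimator of $\alpha $, which undoes the selection. And if the critical value may depend on $\alpha _{0}$, one can condition on a statistic that is sufficient under $H_{0}$. Neither device gives an interval with the prescribed center.

To the best of our knowledge, the available results relax either the equality in (\ref{exact}) or the form of the interval. The size corrections of Andrews and Guggenberger (2009) and McCloskey (2017) control the supremum of the left-hand side of (\ref{exact}). The critical value functions of Moreira and Mour\~{a}o (2016) give equality at finitely many values of $\beta $. Kabaila and Giri (2009) and Kabaila and Wijethunga (2019) study, under a coverage inequality, intervals whose width depends on $\hat{\beta}$ and which revert to the textbook interval for large $|\hat{\beta}|$; in the latter paper the center is a prescribed, smoothed post-model-selection estimator. The intervals of Pratt (1963) and Hoff and Yu (2019) have constant coverage, but their center is an outcome of the construction. [Berk et al.\ (2013) and Lee et al.\ (2016) cover a different, model-dependent target.]

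The closest precedent concerns the Behrens--Fisher problem, for which Linnik, Romanovsky, and Sudakov (1964) constructed non-randomized similar tests. From that literature we take the idea of starting with a randomized solution and then removing the randomization. The theorem of Dvoretzky, Wald, and Wolfowitz (1951) would do this for finitely many constraints, but (\ref{exact}) comprises a continuum of them. We instead alternate between rapid oscillations and small corrections, in the manner of convex integration (Gromov (1986)). What makes this possible is an explicit formula (Lemma \ref{corr} in the Appendix), by which errors in all the constraints are removed at once by changing the critical value on short intervals.

Section 2 shows that exact critical values exist for the customary selection procedures, and that they can match the power of any sequence of approximately exact ones. Section 3 contains the construction.

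\section{Exact Critical Values after Model Selection}

Let
\begin{equation*}
\mathbf{y}=\alpha \mathbf{x}+\mathbf{Z}\beta +\epsilon ,\qquad \epsilon \sim N(0,I_{n}),
\end{equation*}
where $\alpha \in \mathbb{R}$, $\beta \in \mathbb{R}^{d}$, and the nonstochastic matrix $(\mathbf{x},\mathbf{Z})$ has rank $d+1$. We assume $\mathbf{Z}^{\prime }\mathbf{x}\neq 0$, since selection has no effect otherwise. A model is a subset $M$ of $U=\{1,\ldots ,d\}$; it uses $\mathbf{x}$ and the columns of $\mathbf{Z}$ indexed by $M$. Write $\hat{\alpha}(M)$ for the corresponding least-squares estimator of $\alpha $, $\sigma (M)$ for its standard deviation, and $\hat{\beta}$ for the least-squares estimator of $\beta $ in model $U$. The selected model is $\hat{M}=M(\hat{\beta})$, where $M(\cdot )$ is a Borel map such that, for some constants $K_{0}$ and $c_{0}$:

\begin{description}
\item[(S1)] Every line in $\mathbb{R}^{d}$ splits into at most $K_{0}$ intervals on each of which $M(\cdot )$ is constant.

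\item[(S2)] If $j\notin M(b)$, then $|b_{j}|\leq c_{0}$.
\end{description}

These conditions hold if $\hat{M}$ minimizes the residual sum of squares plus an arbitrary model-dependent penalty over a family of models that includes $U$, as with AIC or BIC. They also hold for selection by individual $t$-tests and for backward elimination. In the example of Leeb and P\"{o}tscher (2014) one has $d=1$, and $U$ is selected if the $t$-statistic for $\beta $ exceeds $c$ in absolute value; there we write $\rho $ for the correlation of $\hat{\alpha}(U)$ and $\hat{\beta}$.

The test statistic is $T=(\hat{\alpha}(\hat{M})-\alpha _{0})/\sigma (\hat{M})$, so that the interval belonging to $k$ is
\begin{equation*}
\hat{\alpha}(\hat{M})\pm \sigma (\hat{M})k(\hat{\beta}).
\end{equation*}
Let $\phi $ and $\Phi $ be the standard normal density and distribution function, and put $q=\Phi ^{-1}(1-\delta /2)$. A \emph{randomized} critical value is a $[0,\infty ]$-valued function of $\hat{\beta}$ and of a random variable that is independent of the data.

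\begin{theorem}
\label{main}Suppose (S1) and (S2) hold, and let $0<\delta <1$.

(a) There are a bounded Borel function $k:\mathbb{R}^{d}\rightarrow \lbrack 0,\infty )$ and a constant $c_{1}\geq c_{0}$ such that (\ref{exact}) holds and $k(b)=q$ whenever $\min_{j}|b_{j}|>c_{1}$.

(b) Let $\hat{k}_{1},\hat{k}_{2},\ldots $ be possibly randomized critical values such that $P_{\alpha _{0},\beta }(|T|>\hat{k}_{N})\rightarrow \delta $ for every $\beta $. Then there are functions $k_{N}^{\ast }$, each having the properties in (a), such that
\begin{equation*}
P_{\alpha ,\beta }\left( |T|>k_{N}^{\ast }(\hat{\beta})\right) -P_{\alpha ,\beta }\left( |T|>\hat{k}_{N}\right) \rightarrow 0
\end{equation*}
uniformly on compact sets of $(\alpha ,\beta )$.

(c) For every $\varepsilon >0$ there is an $\varepsilon ^{\prime }>0$, depending only on $\varepsilon $, $\delta $, and $K_{0}$, with the following property. If $|\hat{\alpha}(\hat{M})-\hat{\alpha}(U)|\leq \varepsilon ^{\prime }\sigma (U)$ and $\sigma (\hat{M})\geq \sigma (U)/2$ for all samples, then $k$ in (a) can be chosen such that
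\begin{equation*}
\sup_{\alpha ,\beta }E_{\alpha ,\beta }\left\vert \sigma (\hat{M})k(\hat{\beta})-\sigma (U)q\right\vert \leq \varepsilon \sigma (U).
\end{equation*}
\end{theorem}

In the example with $d=1$, the conditions in (c) read $|\rho |c\leq \varepsilon ^{\prime }$ and $\rho ^{2}\leq 3/4$.

The theorem rests on a one-dimensional result, which we state first. For a positive integer $K$, let $\mathcal{C}_{K}$ consist of all functions $m:\mathbb{R}\rightarrow \lbrack -K,K]$ such that $\mathbb{R}$ splits into at most $K$ intervals on each of which $\mu (y)=y-m(y)$ is affine with slope in $[1/K,1]$. A \emph{rule} is a Borel function $\psi :\mathbb{R}^{2}\rightarrow \lbrack 0,1]$ such that $\psi (y,t)$ is even in $t$ and nonincreasing in $|t|$. One should think of $\psi (y,t)$ as the probability that a random half-width exceeds $|t|$. A function $r\geq 0$ gives the non-randomized rule $\psi _{r}(y,t)=\boldsymbol{1}(|t|<r(y))$. Put
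\begin{equation*}
A\psi (s)=\int \phi (y-s)\psi (y,s-\mu (y))\,dy,
\end{equation*}
and call $\psi $ \emph{exact} if $A\psi =1-\delta $ almost everywhere. We write $A_{0}$ for $A$ when $m\equiv 0$; note that $A_{0}\psi _{q}=1-\delta $. ``Smooth'' means infinitely differentiable, and
\begin{equation*}
\Vert e\Vert =\sup_{s}|e(s)|+\sup_{u}\left( \text{total variation of }e\text{ on }[u-1,u+1]\right) .
\end{equation*}
Throughout, $C$ denotes positive constants that depend only on $K$ and $\delta $.

\begin{proposition}
\label{line}Let $R\geq R_{0}(K,\delta )$. Suppose $m\in \mathcal{C}_{K}$ vanishes outside a compact interval $F$, and $\psi $ is a smooth rule with $\Vert A\psi -(1-\delta )\Vert \leq e^{-R}$. Then there is a Borel function $r:\mathbb{R}\rightarrow \lbrack 0,R]$ such that $\psi _{r}$ is exact, $r(y)=q$ if $\mathrm{dist}(y,F)\geq 2e^{R}$, and
\begin{equation}
\left\vert \int_{J\times J^{\prime }}\left( \psi _{r}-\zeta \kappa \psi -(1-\zeta )\psi _{q}\right) dy\,dt\right\vert \leq C/R  \label{close}
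\end{equation}
for all intervals $J$ and $J^{\prime }$ with $J$ of length at most $1$. Here $\zeta (y)$ and $\kappa (t)$ are certain $[0,1]$-valued functions with $\zeta =1$ on $F$, $\kappa (t)=1$ for $|t|\leq R-1$, and $\kappa (t)=0$ for $|t|\geq R$.
\end{proposition}

\begin{proof}[Proof of Theorem \protect\ref{main}]
Let $X=(\hat{\alpha}(U)-\alpha _{0})/\sigma (U)$, $\Sigma =\mathrm{Cov}(\hat{\beta})$, and $v=\mathrm{Cov}(\hat{\beta},X)\neq 0$. With $D=U\setminus M$, the formula for restricted least squares gives
\begin{equation*}
\frac{\hat{\alpha}(M)-\alpha _{0}}{\sigma (U)}=X-v_{D}^{\prime }\Sigma _{DD}^{-1}\hat{\beta}_{D},\qquad \frac{\sigma ^{2}(M)}{\sigma ^{2}(U)}=1-v_{D}^{\prime }\Sigma _{DD}^{-1}v_{D}\in (0,1].
\end{equation*}
Write $\hat{\beta}=W+Yv$ with $W\perp v$, and set $S=Y-X$. For $w\perp v$ put
\begin{equation*}
m_{w}(y)=v_{D}^{\prime }\Sigma _{DD}^{-1}(w+yv)_{D},\qquad D=U\setminus M(w+yv),
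\end{equation*}
and $\mu _{w}(y)=y-m_{w}(y)$. By (S1) and (S2) there is a $K$ such that $m_{w}\boldsymbol{1}_{J}\in \mathcal{C}_{K}$ for all $w$ and all intervals $J$. The test accepts if and only if
\begin{equation*}
|S-\mu _{W}(Y)|\leq r_{W}(Y),\qquad \text{where }r_{W}(Y)=k(\hat{\beta})\sigma (\hat{M})/\sigma (U).
\end{equation*}
More generally, with a randomized critical value it accepts with conditional probability $\psi ^{W}(Y,S-\mu _{W}(Y))$, where $(\psi ^{w})$ is a jointly Borel family of rules.

Under $H_{0}$ the vector $W+Sv=\hat{\beta}-Xv$ is independent of $X\sim N(0,1)$ and has the nonsingular distribution $N(\beta ,\Sigma -vv^{\prime })$. Given $(W,S)=(w,s)$, we thus have $Y\sim N(s,1)$, and the acceptance probability is $A\psi ^{w}(s)$, computed with $m=m_{w}$. By completeness, the null rejection probability is identically $\delta $ if and only if $\psi ^{w}$ is exact for almost every $w$.

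The families of rules form a bounded convex subset of $L^{\infty }(dw\,dy\,dt)$ that is closed under almost everywhere convergence. It is therefore compact and metrizable in the weak$^{\ast }$ topology. The density of $(W,Y,S-\mu _{W}(Y))$ is $L^{1}$-continuous in $(\alpha ,\beta )$, so weak$^{\ast }$ convergence implies locally uniform convergence of power functions. In particular, every accumulation point of the sequence in (b) is exact. Hence (b) follows once we show that every exact family $(\psi ^{w})$ is a weak$^{\ast }$ limit of families generated by functions $k$ as in (a). This also proves (a), because the constant rule $1-\delta $ is exact for every $m$.

We may assume that $\psi ^{w}$ is exact for every $w$. Fix $R\geq R_{0}$. By (S2), $m_{w}$ vanishes outside the finite union of compact intervals
\begin{equation*}
F_{w}=\bigcup_{j:v_{j}\neq 0}\{y:|w_{j}+yv_{j}|\leq c_{0}+R\}.
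\end{equation*}
If $\max_{j}|w_{j}|\leq R$, then $F_{w}$ is an interval. We then smooth $\psi ^{w}$ by Lemma \ref{smooth}, with $\tau $ sufficiently small, and apply Proposition \ref{line}. This gives an exact $\psi _{r_{w}}$ with
\begin{equation}
\left\vert \int_{J\times J^{\prime }}(\psi _{r_{w}}-\psi ^{w})\right\vert \leq C/R  \label{approx}
\end{equation}
for all intervals $J\subseteq F_{w}$ of length at most $1$ and $J^{\prime }\subseteq \lbrack -R+1,R-1]$.

For the other $w$, fill in all gaps of $F_{w}$ of length at most $4e^{R}$. For each component $F$ of the resulting set, apply Proposition \ref{line} to $m_{w}\boldsymbol{1}_{F}$ and the constant rule. Use the function so obtained on the $2e^{R}$-neighborhood of $F$, and put $r_{w}=q$ elsewhere. The neighborhoods are disjoint, and each contributes the same amount to $A\psi _{r_{w}}$ as to $A_{0}\psi _{q}$. So $\psi _{r_{w}}$ is again exact. In both cases $0\leq r_{w}\leq R$ and
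\begin{equation}
r_{w}(y)=q\quad \text{if}\quad \min_{j}|w_{j}+yv_{j}|>c_{1}:=c_{0}+R+2e^{R}\max_{j}|v_{j}|.  \label{revert}
\end{equation}

The functions $r_{w}$ can be chosen measurably in $w$. Indeed, the $[0,R]$-valued functions form a Polish space under local $L^{1}$-convergence. Exactness, (\ref{approx}), and the almost everywhere version of (\ref{revert}) amount to countably many conditions on integrals that are Borel in $w$ and continuous in $r$. They thus define a Borel set of pairs $(w,r)$ with nonempty sections. By the Jankov--von Neumann theorem (Kechris (1995), Theorem 18.1), such a set admits a Lebesgue measurable selection. This selection is Borel after a change on a null set, and $\limsup_{N}N\int_{y}^{y+1/N}r_{w}$ is then a jointly Borel version of it. After a further change on a null set we obtain a function $k$ as in (a).

As $R\rightarrow \infty $, $F_{w}$ increases to $\mathbb{R}$. So (\ref{approx}) gives weak$^{\ast }$ convergence of $\psi _{r_{w}}$ to $\psi ^{w}$ for almost every $w$ (along integer $R$). Dominated convergence in $w$ completes the proof of (a) and (b).

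For (c), let $\varepsilon ^{\prime }\leq 1$, so that we can take $K=K_{0}+4$. Apply Lemma \ref{smooth} to $\psi _{q}$ and $m\equiv 0$. The resulting rule $\psi $ has its first two $t$-derivatives bounded by $C\tau ^{-2}$. Hence
\begin{equation*}
\Vert A\psi -(1-\delta )\Vert \leq C\tau +C\tau ^{-2}\varepsilon ^{\prime }\qquad \text{whenever }|m|\leq \varepsilon ^{\prime }.
\end{equation*}
Given $R$, choose first $\tau \leq 1/R$ and then $\varepsilon ^{\prime }$ so that this is at most $e^{-R}$. For every $w$ use the componentwise construction above, with $\psi $ in place of the constant rule. Since
\begin{equation*}
\int_{J}|r-q|\,dy=\int_{J\times \lbrack q,R]}(\psi _{r}-\psi _{q})-\int_{J\times \lbrack 0,q]}(\psi _{r}-\psi _{q}),
\end{equation*}
(\ref{close}) gives $\int_{J}|r_{w}-q|\leq C/R$ for all unit intervals $J$. We use this condition instead of (\ref{approx}) in the selection argument. Conditioning on $(W,S)$ yields $E|r_{W}(Y)-q|\leq C/R$ under $H_{0}$, and hence for all parameters, since the law of $\hat{\beta}$ does not depend on $\alpha $. Now take $R$ large.
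\end{proof}

\begin{remark}
\normalfont Part (b) identifies the best power that exact critical values can deliver. Fix a probability distribution on the alternative and a dense sequence $\beta _{1},\beta _{2},\ldots $ in $\mathbb{R}^{d}$. Let $\Pi _{N}$ be the supremum of average power over all randomized critical values that satisfy (\ref{exact}) at $\beta _{1},\ldots ,\beta _{N}$; this is the value of a linear program. Power functions are equicontinuous, so near-maximizers satisfy the hypothesis of (b). Hence $\Pi _{N}$ decreases to the supremum of average power over the functions $k$ in (a).
\end{remark}

\begin{remark}
\normalfont(i) Part (b) is false if $\mathbf{Z}^{\prime }\mathbf{x}=0$. Then $T$ is independent of $\hat{\beta}$, and completeness forces every exact $k$ to equal $q$ almost everywhere, whereas a randomized critical value can have constant power $\delta $. So the correlation that causes the size problem is also what allows the randomization to be removed.

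(ii) An exact critical value cannot in general be obtained by enlarging the naive one. In the example with $d=1$, the restricted model is selected for $|y|\leq c/|\rho |$, and there $\mu (y)=(1-\rho ^{2})y$ and $r=k\sqrt{1-\rho ^{2}}$. Let $c>|\rho |q$. If the essential infimum of $k$ over this region exceeded $q\sqrt{1-\rho ^{2}}$, then for all $s$ near $0$ almost all $y$ in a fixed interval larger than $[-q,q]$ would lead to acceptance. This would give $A\psi _{r}(s)>1-\delta $.
\end{remark}

\begin{remark}
\normalfont Theorem \ref{main} is an existence result and not a recommendation for practice. The functions we construct oscillate rapidly and vanish on some sets, and $c_{1}$ is large. Part (a) alone gives no useful bound on power. We do not know whether $k$ can be chosen continuous, or whether the theorem extends to unknown error variance.
\end{remark}

\section{The Construction}

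We now prove Proposition \ref{line}. We first build an exact randomized rule that leaves room for perturbations, and then use this room to remove the randomization.

Put $L=2K+4q+10$. A rule has \emph{slack} $a>0$ on an open interval $V$ if it is smooth on $V\times \mathbb{R}$ and
\begin{equation*}
a\leq \psi (y,t)\leq 1-a,\qquad \partial _{t}\psi (y,t)\leq -at\qquad (y\in V,\ 0\leq t\leq L).
\end{equation*}
A \emph{correction of size} $a$ on $V$ is a smooth function $\chi (y,t)$, even in $t$ and with compact support in $V\times \lbrack -L,L]$, such that $|\chi |\leq a$ and $\partial _{t}\chi \leq at$ for $t\geq 0$. Adding a correction of size $a/2$ to a rule with slack $a$ gives a rule with slack $a/2$.

For a family of smooth functions, $O_{\infty }(\varepsilon )$ means that the functions and each of their derivatives are uniformly $O(\varepsilon )$, with a constant that may depend on the order. Let $\eta $ be a smooth even probability density, supported in $[-1,1]$ and nonincreasing on $[0,1]$.

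For a rule $\psi $, the function $\psi (y,\cdot )$ has total variation at most $2$. Consequently, on an interval $I$ of length $2$, the supremum norm and the total variation of $s\mapsto \int G(y,s)\psi (y,s-\mu (y))\,dy$ are at most
\begin{equation}
C\int \sup_{s\in I}\left( |G(y,s)|+|\partial _{s}G(y,s)|\right) dy.  \label{basic}
\end{equation}

\begin{proof}[Proof of Proposition \protect\ref{line}]
By translation we may assume $F=[-l,l]$. Put
\begin{equation*}
\theta =R^{-2},\qquad l_{1}=l+e^{R}+2R,\qquad l_{2}=l_{1}+1+q.
\end{equation*}
Let $\kappa (t)=\kappa _{0}(|t|-R)$, where $\kappa _{0}$ is a fixed smooth nonincreasing function equal to $1$ on $(-\infty ,-1]$ and to $0$ on $[0,\infty )$. All assertions below are for $R\geq R_{0}(K,\delta )$.

\emph{Step 1: Creating slack.} Each interval $[i,i+1]$, $i\in \mathbb{Z}$, contains an open interval of length $1/K$ on which $\mu $ is affine. Let $V_{i}$ be its middle half and $z_{i}$ its midpoint. Let $\omega \geq 0$ be a sum of translates of a fixed smooth function, one compactly supported in each of these open intervals, with $\omega =1$ on every $V_{i}$. Put
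\begin{equation*}
\tilde{\omega}=\omega ^{\prime \prime }+\omega -2(m\omega )^{\prime }+m^{2}\omega .
\end{equation*}
Since $s-\mu (y)=m(y)-(y-s)$, integration by parts shows that $A$ annihilates $\tilde{\omega}(y)-\omega (y)t^{2}$. Define
\begin{equation*}
\psi ^{\mathrm{sl}}(y,t)=\kappa (t)\left[ 1-\delta +R^{-3}\left( \tilde{\omega}(y)-\omega (y)t^{2}\right) \right] ,\qquad \psi ^{\mathrm{in}}=(1-\theta )\kappa \psi +\theta \psi ^{\mathrm{sl}}.
\end{equation*}
For $|t|\leq R$ the bracket is within $C/R$ of $1-\delta $. So $\psi ^{\mathrm{sl}}$ is a smooth rule with slack $R^{-3}$ on every $V_{i}$. The factor $\kappa $ affects the integral defining $A$ only where $|y-s|\geq R-K-1$. By (\ref{basic}) and the decay of $\phi $ we therefore have
\begin{equation}
\Vert A\psi ^{\mathrm{in}}-(1-\delta )\Vert \leq Ce^{-R}.  \label{in}
\end{equation}

\emph{Step 2: Returning to the textbook rule.} Fix a smooth rule $g(t)$ with compact support that has slack and satisfies $A_{0}g=1-\delta $. [A suitable multiple of $\kappa _{0}(|t|-L^{\prime })\exp (-t^{2}/L^{\prime })$ will do if $L^{\prime }=L^{\prime }(K,\delta )$ is large.] Then $f=\phi \cdot (g-\psi _{q})$ has compact support and integral zero. Put
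\begin{equation*}
p_{0}(y)=\kappa _{0}(|y|-l_{1}-1),\qquad p(y)=\frac{p_{0}(y-q)+p_{0}(y+q)}{2},\qquad h=-\frac{p_{0}\ast f}{2\phi (q)},
\end{equation*}
and
\begin{equation*}
r_{0}=q+\theta h,\qquad \psi ^{\mathrm{out}}=(1-\theta p)\psi _{r_{0}}+\theta pg.
\end{equation*}
We have $p(y)=1$ for $|y|\leq l_{1}-q$ and $p(y)=0$ for $|y|\geq l_{2}$. Both $h$ and $e_{1}=A_{0}\psi ^{\mathrm{out}}-(1-\delta )$ vanish except within distance $C$ of $\pm l_{1}$.

Regard $\theta $ as a free parameter for the moment. For small $\theta $ the set $\{y:|s-y|<r_{0}(y)\}$ is an interval whose endpoints are smooth in $(\theta ,s)$. Thus $e_{1}$ is smooth in $(\theta ,s)$. It vanishes at $\theta =0$, and its $\theta $-derivative there is
\begin{equation*}
\phi (q)\left[ h(s-q)+h(s+q)\right] +(p\ast f)(s)=0.
\end{equation*}
Near $\pm l_{1}$, the functions $p$ and $h$ are translates of functions that do not depend on $R$ or $l$. Hence $e_{1}=O_{\infty }(\theta ^{2})$, uniformly in $R$ and $l$.

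\emph{Step 3: Joining the two rules.} Let $\zeta $ be smooth and $[0,1]$-valued, with $\zeta =1$ on $F$, $\zeta (y)=0$ for $|y|\geq l+e^{R}$, and $|\zeta ^{\prime }|\leq 2e^{-R}$. On the support of $\zeta $, $\psi ^{\mathrm{out}}$ equals $g_{\theta }=(1-\theta )\psi _{q}+\theta g$. Since $m=0$ wherever $\zeta <1$,
\begin{equation*}
A\left( \zeta \psi ^{\mathrm{in}}+(1-\zeta )\psi ^{\mathrm{out}}\right) =1-\delta +e_{1}+e_{2},\qquad e_{2}=A(\zeta \psi ^{\mathrm{in}})-A_{0}(\zeta g_{\theta }).
\end{equation*}
The function $e_{2}$ is smooth and vanishes for $|s|\geq l+e^{R}+R+K$. To bound it on $[u-1,u+1]$, write $\zeta =\zeta (u)+(\zeta -\zeta (u))$. The first term contributes $\zeta (u)(A\psi ^{\mathrm{in}}-(1-\delta ))$, and the second is bounded by $2e^{-R}|y-u|$. So (\ref{in}) and (\ref{basic}) give $\Vert e_{2}\Vert \leq Ce^{-R}$.

Next we make the joined rule smooth over $O=(-l_{2},l_{2})$. Let $\nu _{1},\nu _{2},\ldots $ be a locally finite smooth partition of unity on $O$ with compact supports. For $y\in O$, replace the term $\psi _{r_{0}}$ by
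\begin{equation*}
\sum_{j}\nu _{j}(y)\int \eta (u)\psi _{r_{0}+\tau _{j}u}(y,t)\,du,\qquad 0<\tau _{j}\leq \theta .
\end{equation*}
The function $(a,s)\mapsto A_{0}(\nu _{j}(1-\zeta )(1-\theta p)\psi _{r_{0}+a})(s)$ is smooth for small $|a|$. We can therefore choose $\tau _{j}$ so that the $j$-th term changes the image under $A$ by at most $2^{-j}e^{-R}$ in the $C^{j+1}$-norm. The total change $e_{3}$ is smooth, vanishes for $|s|\geq l_{2}+2q$, and has $C^{2}$-norm at most $e^{-R}$.

Call the resulting rule $\psi ^{\ast }$. It is smooth on $O\times \mathbb{R}$, and $A\psi ^{\ast }=1-\delta +e_{1}+e_{2}+e_{3}$. We refer to the $V_{i}$ with $[i,i+1]\subseteq \lbrack -l_{1}+q,l_{1}-q]$ as \emph{windows}. Over a window, $\psi ^{\ast }$ is a convex combination of smooth rules in which $\psi ^{\mathrm{sl}}$ has weight $\theta \zeta $ and $g$ has weight $\theta (1-\zeta )$. So $\psi ^{\ast }$ has slack $R^{-5}$ on all windows, and slack $\theta /C$ on those outside the support of $\zeta $.

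\emph{Step 4: Removing errors.} Call a rule \emph{adjustable} if

\begin{itemize}
\item it vanishes for $|t|\geq R$;

\item it has slack on a neighborhood of the midpoint of each window; and

\item for $|y|\geq l_{2}$ it equals $\psi _{r}$, where $r$ is smooth, $\sup |r-q|<q/2$, $\sup |r^{\prime }|<1/2$, and $r(y)=q$ for $|y|\geq l+2e^{R}$.
\end{itemize}

The rule $\psi ^{\ast }$ is adjustable. Given an adjustable rule and a function $e=O_{\infty }(\varepsilon )$ supported in $|s|\leq l_{2}+R+K$, we can add $e$ to the image of the rule under $A$ as follows.

Split $e$ by a fixed smooth cut-off into a part supported in $s\leq l_{2}+2q+1$ and a part supported in $s\geq l_{2}+2q$. Apply Lemma \ref{move} to the latter. What then remains to be added is again $O_{\infty }(\varepsilon )$, and the right end of its support has moved left by at least $q$, or else is at most $l_{2}+2q+1$. After finitely many such rounds, and their mirror images on the negative axis, the remainder is supported in $|s|\leq l_{2}+2q+1$.

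Split the remainder into pieces supported in intervals $[i-1,i+1]$, using a partition of unity consisting of integer translates of one smooth function. Each piece lies within distance $K+4q+6\leq L-1$ of $\mu (z)$, where $z$ is the nearest midpoint of a window. By Lemma \ref{corr}(i), it is the image of a correction of size $O(\varepsilon )$ on any prescribed neighborhood of $z$. Each window is used at most $C$ times. For small $\varepsilon $ the outcome is an adjustable rule.

We apply this to $\psi ^{\ast }$ and $-e_{1}$. At most $C$ rounds are needed, and only windows within distance $C$ of $\pm l_{1}$ are used. The corrections have size $C\theta ^{2}$, while the slack there is $\theta /C$. For $-e_{3}$ no rounds are needed, and the corrections have size $Ce^{-R}$. For $-e_{2}$ we use the same partition of unity and Lemma \ref{corr}(ii), treating the piece on $[i-1,i+1]$ with the windows $V_{i-K-4}$ and $V_{i+K+4}$. These corrections also have size $Ce^{-R}$, while the slack is at least $R^{-5}$.

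For large $R$ we thus obtain an exact adjustable rule $\psi ^{(0)}$ that is smooth on $O\times \mathbb{R}$. By construction, for every $y$,
\begin{equation}
\int \left\vert \psi ^{(0)}-\zeta \kappa \psi -(1-\zeta )\psi _{q}\right\vert dt\leq 2R\theta +C\theta \leq C/R.  \label{zero}
\end{equation}

\emph{Step 5: Removing the randomization.} Delete from $O$ the midpoints of the windows and the breakpoints of $\mu $. Write the remaining open set as a union of compact intervals $J_{1},J_{2},\ldots $ with disjoint interiors; their endpoints form a null set and are ignored. We construct exact adjustable rules $\psi ^{(N)}$ such that

\begin{itemize}
\item $\psi ^{(N)}$ is non-randomized over $J_{1},\ldots ,J_{N}$ and agrees with $\psi ^{(N-1)}$ over $J_{1},\ldots ,J_{N-1}$;

\item over the rest of $O$, it differs from $\psi ^{(0)}$ by a finite sum of corrections;

\item the integral of $\psi ^{(N)}-\psi ^{(N-1)}$ over any rectangle is at most $2^{-N}/R$ in absolute value, and the half-widths for $|y|\geq l_{2}$ differ by at most $2^{-N}$.
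\end{itemize}

Given $\psi ^{(N-1)}$, \emph{first} choose open intervals centered at the midpoints of the windows, disjoint from $J_{1}\cup \cdots \cup J_{N}$, on which $\psi ^{(N-1)}$ has slack. \emph{Then} apply Lemma \ref{osc} on $J_{N}$ with mesh $\Delta $. This makes the rule non-randomized over $J_{N}$ and creates an error $O_{\infty }(\Delta )$ supported in $|s|\leq l_{2}+R+K$. Remove this error as in Step 4, using the intervals just chosen. Neither these intervals nor the slack on them depend on $\Delta $. Hence all requirements are met if $\Delta $ is small enough.

Over each $J_{N}$ the sequence is eventually constant, and for $|y|\geq l_{2}$ the half-widths converge uniformly. So $\psi ^{(N)}$ converges almost everywhere to some $\psi _{r}$ with $0\leq r\leq R$ and $r(y)=q$ for $|y|\geq l+2e^{R}$. By dominated convergence, $A\psi ^{(N)}\rightarrow A\psi _{r}$ locally in $L^{1}$, so $\psi _{r}$ is exact. Finally, (\ref{close}) follows from (\ref{zero}) and the bounds $2^{-N}/R$.
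\end{proof}

\section{References}

\ \ \ Andrews, D.~W.~K. \& P. Guggenberger (2009): Hybrid and Size-Corrected Subsampling Methods. \emph{Econometrica} 77, 721--762.

Berger, R.~L. \& D.~D. Boos (1994): P Values Maximized Over a Confidence Set for the Nuisance Parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.

Berk, R., L. Brown, A. Buja, K. Zhang \& L. Zhao (2013): Valid Post-Selection Inference. \emph{Annals of Statistics} 41, 802--837.

Dvoretzky, A., A. Wald \& J. Wolfowitz (1951): Elimination of Randomization in Certain Statistical Decision Procedures and Zero-Sum Two-Person Games. \emph{Annals of Mathematical Statistics} 22, 1--21.

Gromov, M. (1986): \emph{Partial Differential Relations.} Springer, Berlin.

Hoff, P.~D. \& C. Yu (2019): Exact Adaptive Confidence Intervals for Linear Regression Coefficients. \emph{Electronic Journal of Statistics} 13, 94--119.

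Kabaila, P. \& K. Giri (2009): Confidence Intervals in Regression Utilizing Prior Information. \emph{Journal of Statistical Planning and Inference} 139, 3419--3429.

Kabaila, P. \& C. Wijethunga (2019): Confidence Intervals Centred on Bootstrap Smoothed Estimators: An Impossibility Result. arXiv:1910.09695.

Kechris, A.~S. (1995): \emph{Classical Descriptive Set Theory.} Springer, New York.

Lee, J.~D., D.~L. Sun, Y. Sun \& J.~E. Taylor (2016): Exact Post-Selection Inference, with Application to the Lasso. \emph{Annals of Statistics} 44, 907--927.

Leeb, H. \& B.~M. P\"{o}tscher (2014): Testing in the Presence of Nuisance Parameters: Some Comments on Tests Post-Model-Selection and Random Critical Values. arXiv:1209.4543, version of May 2014.

Linnik, Yu.~V., J.~V. Romanovsky \& V.~N. Sudakov (1964): A Non-Randomized Homogeneous Test in the Behrens--Fisher Problem. \emph{Doklady Akademii Nauk SSSR} 155, 1262--1264.

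Loh, W.-Y. (1985): A New Method for Testing Separate Families of Hypotheses. \emph{Journal of the American Statistical Association} 80, 362--368.

McCloskey, A. (2017): Bonferroni-Based Size-Correction for Nonstandard Testing Problems. \emph{Journal of Econometrics} 200, 17--35.

Moreira, M.~J. \& R. Mour\~{a}o (2016): A Critical Value Function Approach, with an Application to Persistent Time-Series. arXiv:1606.03496.

Pratt, J.~W. (1963): Shorter Confidence Intervals for the Mean of a Normal Distribution with Known Variance. \emph{Annals of Mathematical Statistics} 34, 574--586.

Silvapulle, M.~J. (1996): A Test in the Presence of Nuisance Parameters. \emph{Journal of the American Statistical Association} 91, 1690--1693.

\appendix

\section{Appendix}

Throughout, $m\in \mathcal{C}_{K}$, and the notation of Section 3 is in force.

\begin{lemma}
\label{smooth}Let $\psi $ be an exact rule and $0<\tau <1$. Then
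\begin{equation*}
\psi ^{\lbrack \tau ]}(y,t)=\iint \eta (u)\eta (u^{\prime })\psi (y-\tau ^{3}u^{\prime },t-\tau u)\,du\,du^{\prime }
\end{equation*}
is a smooth rule with $\Vert A\psi ^{\lbrack \tau ]}-(1-\delta )\Vert \leq C\tau $. It converges to $\psi $ locally in $L^{1}$ as $\tau \rightarrow 0$.
\end{lemma}

\begin{proof}
Smoothness and convergence are standard. Each $\psi (y,\cdot )$ is a mixture of indicators of symmetric intervals. The convolution of such an indicator with a rescaled $\eta $ is even and nonincreasing in $|t|$. So $\psi ^{\lbrack \tau ]}$ is a rule.

Let $\bar{\psi}$ be the result of smoothing in $t$ only. Exactness gives $1-\delta =\int \eta (u)A\psi (s-\tau u)\,du$, and hence
\begin{equation*}
A\bar{\psi}(s)-(1-\delta )=\iint \eta (u)\left[ \phi (y-s)-\phi (y-s+\tau u)\right] \psi (y,s-\tau u-\mu (y))\,dy\,du.
\end{equation*}
This has norm at most $C\tau $ by (\ref{basic}). Next, $A\psi ^{\lbrack \tau ]}-A\bar{\psi}$ is an average over $|a|\leq \tau ^{3}$ of
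\begin{equation*}
\int \left[ \phi (y+a-s)\bar{\psi}(y,s-\mu (y+a))-\phi (y-s)\bar{\psi}(y,s-\mu (y))\right] dy.
\end{equation*}
The first two $t$-derivatives of $\bar{\psi}$ are bounded by $C\tau ^{-2}$. If no breakpoint of $\mu $ lies within $\tau ^{3}$ of $y$, the integrand and its $s$-derivative are therefore bounded by $C\tau e^{-|y-s|}$. The remaining $y$ form a set of measure at most $2K\tau ^{3}$, on which both are bounded by $C\tau ^{-2}$. The claim follows.
\end{proof}

\begin{lemma}
\label{corr}Let $V$, $V^{-}$, $V^{+}$ be open intervals of length at most $1$ on each of which $\mu $ is affine. Let $C^{\prime }$ denote constants depending only on $K$, $\delta $, and the lengths of these intervals.

(i) Let $z$ be the midpoint of $V$. If $e$ is smooth and supported within distance $L-1$ of $\mu (z)$, then $e=A\chi $ for a correction $\chi $ on $V$ of size $C^{\prime }\Vert e\Vert _{C^{2}}$.

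(ii) Suppose $\mu (V^{-})\subseteq \lbrack i-L+5,i-3]$ and $\mu (V^{+})\subseteq \lbrack i+3,i+L-5]$. If $e$ is smooth and supported in $[i-1,i+1]$, then $e=A\chi ^{-}+A\chi ^{+}$ for corrections $\chi ^{\pm }$ on $V^{\pm }$ of size $C^{\prime }\Vert e\Vert $.
\end{lemma}

\begin{proof}
(i) Let $\lambda $ be the slope of $\mu $ on $V$. Use $\xi =\mu (y)-\mu (z)$ in place of $y$, and measure $s$ from $\mu (z)$. Then $m(y)=m(z)+(1-\lambda )\xi /\lambda $. Put
\begin{equation*}
G(s)=\exp \left( -m(z)s-\frac{1-\lambda }{2\lambda }s^{2}\right) ,\qquad P(\xi ,t)=\lambda ^{-1}G(\xi +t)\phi (m(y)-t).
\end{equation*}
The terms of $\log P$ that are linear in $t$ cancel, so $P$ is even in $t$. For $\chi $ supported over $V$ we have
\begin{equation*}
G\cdot A\chi =B(P\chi ),\qquad \text{where }B\tilde{\chi}(s)=\int \tilde{\chi}(\xi ,s-\xi )\,d\xi .
\end{equation*}
On the bounded ranges that occur, $G$, $P$, their reciprocals, and their derivatives up to order two are bounded by $C$.

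Let $\gamma _{2}$ be a rescaled version of $\eta $ whose support is the closed middle half of $\mu (V)-\mu (z)$, and let $\gamma _{1}(\xi )=2\gamma _{2}(2\xi )$. Let $f$ be smooth with compact support. Write $f_{0}$ for its even part and $f_{1}$ for the compactly supported primitive of its odd part; both are even. Define
\begin{equation*}
\chi _{f}(\xi ,t)=\gamma _{1}(\xi )\left[ f(\xi +t)+f(\xi -t)\right] ,\qquad \chi _{f}^{\circ }(\xi ,t)=\gamma _{2}(\xi )f_{0}(t)-\gamma _{2}^{\prime }(\xi )f_{1}(t).
\end{equation*}
Both functions are even in $t$. A substitution and an integration by parts give
\begin{equation}
B\chi _{f}=f+f^{\ast },\qquad B\chi _{f}^{\circ }=f^{\ast },\qquad \text{where }f^{\ast }(s)=\int \gamma _{2}(\xi )f(\xi -s)\,d\xi .  \label{inverse}
\end{equation}
With $f=Ge$, the function $\chi =(\chi _{f}-\chi _{f}^{\circ })/P$ thus satisfies $A\chi =e$ and has the required support. Both $\chi $ and $\partial _{t}^{2}\chi $ are bounded by $C^{\prime }\Vert e\Vert _{C^{2}}$, and $\partial _{t}\chi =0$ at $t=0$ by evenness. This proves (i).

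(ii) Choose a smooth $\bar{e}\geq |e^{\prime }|$, supported in $[i-2,i+2]$, with $a=\int \bar{e}\leq 2\Vert e\Vert $. Put
\begin{equation*}
e_{+}(s)=\int_{-\infty }^{s}\left( \bar{e}(u)-a\eta (u-i)\right) du,\qquad e_{-}=e-e_{+}.
\end{equation*}
These functions are supported in $[i-2,i+2]$ and bounded by $C\Vert e\Vert $. Moreover, $e_{-}^{\prime }\leq C\Vert e\Vert $ and $e_{+}^{\prime }\geq -C\Vert e\Vert $.

Use the notation of (i) with $V=V^{-}$ and $f=Ge_{-}$. For $t\geq 0$ we have $\chi _{f}=\gamma _{1}(\xi )f(\xi +t)$, which vanishes for $t\leq 1$. Since $|f|\leq C\Vert e\Vert $ and $f^{\prime }\leq C\Vert e\Vert $, the function $\chi _{f}/P$ is a correction of size $C^{\prime }\Vert e\Vert $. By (\ref{inverse}), its image under $A$ is $e_{-}+f^{\ast }/G$. The term $f^{\ast }/G$ is supported within distance $L-1$ of $\mu (z)$. Its $C^{2}$-norm is at most $C^{\prime }\Vert e\Vert $, because derivatives of $f^{\ast }$ can be placed on $\gamma _{2}$. It can therefore be cancelled by (i).

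The function $e_{+}$ is treated in the same way on $V^{+}$. There $\chi _{f}=\gamma _{1}(\xi )f(\xi -t)$ for $t\geq 0$, so that the lower bound on $e_{+}^{\prime }$ is the one needed.
\end{proof}

\begin{lemma}
\label{move}Suppose that, for $y\geq l_{2}$, we have $m=0$ and $\psi =\psi _{r}$, where $r=O_{\infty }(1)$, $|r-q|<q/2$, and $|r^{\prime }|<1/2$. Let $e=O_{\infty }(\varepsilon )$ be supported in $[l_{2}+2q,s_{1}]$. For small $\varepsilon $ there is a function $\tilde{r}=r+O_{\infty }(\varepsilon )$, differing from $r$ only on a compact subset of $(l_{2},s_{1})$, such that replacing $r$ by $\tilde{r}$ adds $e+\tilde{e}$ to $A\psi $. Here $\tilde{e}=O_{\infty }(\varepsilon )$ is supported in $[l_{2}-q,s_{1}-q]$.
\end{lemma}

\begin{proof}
The functions $a_{\pm }(y)=y\pm r(y)$ have derivatives in $(1/2,3/2)$, and $a_{+}(l_{2})<l_{2}+2q$. Define the inverse of a new function $\tilde{a}_{+}$ by
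\begin{equation*}
\Phi (\tilde{a}_{+}^{-1}(s)-s)=\Phi (a_{+}^{-1}(s)-s)-e(s).
\end{equation*}
The first term on the right lies in $[\Phi (-3q/2),1/2]$. So for small $\varepsilon $ this defines an increasing function $a_{+}^{-1}+O_{\infty }(\varepsilon )$ whose derivative is bounded away from zero. Put $\tilde{r}(y)=\tilde{a}_{+}(y)-y$ and $\tilde{a}_{-}(y)=y-\tilde{r}(y)$. Then $\tilde{r}=r+O_{\infty }(\varepsilon )$, and $\tilde{r}=r$ outside $J=a_{+}^{-1}([l_{2}+2q,s_{1}])$.

Since $\psi _{r}(y,s-y)=\boldsymbol{1}(a_{-}(y)<s)-\boldsymbol{1}(a_{+}(y)\leq s)$, the change in $a_{+}$ adds $e$ to $A\psi $. The change in $a_{-}$ adds
\begin{equation*}
\tilde{e}(s)=\Phi (\tilde{a}_{-}^{-1}(s)-s)-\Phi (a_{-}^{-1}(s)-s)=O_{\infty }(\varepsilon )
\end{equation*}
for $s\in a_{-}(J)$, and nothing elsewhere. Finally, $a_{-}(J)\subseteq \lbrack l_{2}-q,s_{1}-q]$ because $q<a_{+}-a_{-}<3q$.
\end{proof}

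\begin{lemma}
\label{osc}Let $\mu $ be affine on the compact interval $J$. Let $\psi $ be a rule that vanishes for $|t|\geq R$ and agrees on $J\times \mathbb{R}$ with a smooth function. Divide $J$ into cells of equal length $\Delta $. There are Borel functions $r_{\Delta }:J\rightarrow \lbrack 0,R]$ such that, as $\Delta \rightarrow 0$,
\begin{equation*}
A\left( (\psi _{r_{\Delta }}-\psi )\boldsymbol{1}_{J}\right) =O_{\infty }(\Delta ),
\end{equation*}
and the integral of $\psi _{r_{\Delta }}-\psi $ over rectangles in $J\times \mathbb{R}$ is uniformly $O(\Delta )$.
\end{lemma}

\begin{proof}
For $y$ in the cell $[y_{j},y_{j}+\Delta )$, the set $\{t:\psi (y,t)>(y-y_{j})/\Delta \}$ is an open symmetric interval, possibly empty. Let $r_{\Delta }(y)$ be its half-length.

Put $\Psi (y,s)=\psi (y,s-\mu (y))$. For small $\Delta $ the map $u\mapsto \Psi (y_{j}+\Delta u,s)$ is a contraction of $[0,1]$. By the implicit function theorem, its fixed point $u_{j}(s)$ is a smooth function of $(y_{j},\Delta ,s)$, and it vanishes for $s$ outside a fixed compact set. Hence $u_{j}=\Psi (y_{j},\cdot )+O_{\infty }(\Delta )$, uniformly in $j$. Within the cell, $\psi _{r_{\Delta }}(y,s-\mu (y))=1$ holds precisely for $y<y_{j}+\Delta u_{j}(s)$. The contribution of the cell to $A\psi _{r_{\Delta }}(s)$ is therefore
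\begin{equation*}
\Delta \int_{0}^{u_{j}(s)}\phi (y_{j}+\Delta u-s)\,du=\Delta \phi (y_{j}-s)\Psi (y_{j},s)+O_{\infty }(\Delta ^{2}).
\end{equation*}
Its contribution to $A\psi (s)$ has the same expansion. Summing over the $O(1/\Delta )$ cells proves the first claim.

The same argument with $t$ held fixed shows that $\int (\psi _{r_{\Delta }}-\psi )\,dy$ over a cell is $O(\Delta ^{2})$, uniformly in $t$. A subinterval of $J$ consists of whole cells and at most two partial ones. Integration over $|t|\leq R$ now gives the second claim.
\end{proof}

\end{document}
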